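# Spatial Weights Matrix Selection over All Distance Decay Patterns and the Price of Row Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial weights usually decline with distance, and the pattern of decline is chosen from a short list. This paper asks what it costs to let the list contain every nonincreasing function. We study a Gaussian spatial autoregressive model with a bounded parameter set, at least one bounded, centered i.i.d. regressor, and $n$ locations drawn independently from a density bounded above and below on a cube. The minimax total squared loss for the mean depends on how the function is turned into a matrix. Up to logarithmic factors, it is $n^{1/4}$ for weights based on neighbor rank, and $n^{1/3}$ for weights based on distance and scaled by a single constant. If the same distance weights are row-normalized, it has exact order $n^{1/2}$. A Mallows type rule applied to the whole class attains these rates. We also show how the exponent rises from $1/3$ to $1/2$ as the raw row sums are allowed to become more unequal, and give nonrandom locations on which the row-normalized model has no uniformly consistent estimator of the mean.

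JEL classification: C13; C14; C21

Keywords: Distance Decay, Minimax Risk, Model Selection, Row Normalization, Spatial Autoregressive

## 1 Introduction

A spatial autoregressive (SAR) model needs a weights matrix, and economic theory seldom says more about it than that nearer units matter more. Zhang and Yu (2018) select among candidate matrices by a Mallows type criterion and show that the squared loss of the selected model is asymptotically that of the best candidate. Their application compares two one-window distance bands, a two-window band and three exponential specifications. These are six nonincreasing functions of distance, and nothing singles out these six. The purpose of this paper is to find the cost of comparing all of them.

Existing selection theory does not answer this question. The conditions of Zhang and Yu allow only polynomially many candidates. The extensions to matrix exponential models (Yang et al., 2022) and multivariate models (Miao et al., 2025) also concern finite lists. Tan et al. (2025) estimate parametric decay functions, and Debarsy and LeSage (2018) estimate convex combinations of a few matrices. Closest to our problem are Pinkse et al. (2002), Sun (2016) and Gupta et al. (2026), who estimate an unknown weight function by series approximation. We assume only monotonicity, so that distance bands are included, and we give lower bounds that apply to every estimator.

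We find that three conventions for building a matrix from a decay function lead to three different costs. Consider Gaussian errors, bounded parameters, random locations and an i.i.d. regressor, as specified in Assumptions 1–3 below. Up to logarithms, the minimax total squared loss is $n^{1/4}$ for rank weights and $n^{1/3}$ for distance weights. The second rate is that of isotonic regression (Zhang, 2002). For row-normalized distance weights it is $n^{1/2}$, with no logarithmic factor, although the unknown is still one monotone function of one variable. Kelejian and Prucha (2010) point out that normalizing each row separately, unlike dividing by a scalar, changes the model. Our results show that it also changes how well the model can be estimated in the worst case.

Our problem differs from that of Hayes and Levin (2024), who study minimax estimation of peer effect coefficients on an observed network. Here the matrix is unknown and, as in Zhang and Yu, the target is the conditional mean.

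Section 2 defines the model and the classes of matrices. Section 3 studies selection over a whole class, and Section 4 gives the minimax risks. Section 5 illustrates the role of the locations, and Section 6 concludes. The Appendices contain the proofs.

## 2 Model and Estimation

We consider

$$\mathbf y=\rho\mathbf W\mathbf y+\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \boldsymbol\mu=(\mathbf I_n-\rho\mathbf W)^{-1}\mathbf X\boldsymbol\beta,\tag{1}$$

where $\mathbf X$ is $n\times p$. The units have distinct locations $z_1,\dots,z_n\in\mathbb R^d$, and $p$ and $d$ are fixed. Let $d_{ij}=\|z_i-z_j\|$. Let $r_{ij}\in\{1,\dots,n-1\}$ be the rank of $j$ among the other units in order of distance from $i$, with ties broken by index.

All weights matrices have zero diagonals. As $f$ ranges over the nonnegative nonincreasing functions, we obtain three classes:

$$\begin{aligned}
\mathcal W_{\rm rank}:&\quad w_{ij}=f(r_{ij}), &&\textstyle\sum_{k=1}^{n-1}f(k)=1;\\
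\mathcal W_{\rm scal}:&\quad w_{ij}=f(d_{ij}), &&\max_iD_i\le1;\\
\mathcal W_{\rm row}:&\quad w_{ij}=f(d_{ij})/D_i, &&\min_iD_i>0.
\end{aligned}$$

Here $D_i=\sum_{j\ne i}f(d_{ij})$ is the raw row sum. The first class is the convex hull of the row-normalized $k$-nearest-neighbor matrices $\mathbf N_1,\dots,\mathbf N_{n-1}$. For $V\ge4\log n$, let $\mathcal W_{\rm row}(V)$ be the part of $\mathcal W_{\rm row}$ generated by functions with $\max_iD_i/\min_iD_i\le e^V$.

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Fix $0<\bar\rho<1$, $\kappa>1$, $\bar\gamma>0$ and $0<\sigma_0\le\sigma_1$, and define

$$\Theta(\mathbf W)=\{(\rho,\boldsymbol\beta,\sigma):|\rho|\le\bar\rho,\ \|(\mathbf I_n-\rho\mathbf W)^{-1}\|\le\kappa,\ \|\mathbf X\boldsymbol\beta\|_\infty\le\bar\gamma,\ \sigma_0\le\sigma\le\sigma_1\}.$$

Let $\{\mathbf W_s\}$ be any subset, finite or not, of one of the classes. Let $\widehat{\boldsymbol\mu}_s$ be the mean fitted by Gaussian maximum likelihood over $\Theta(\mathbf W_s)$. Its loss is $L_s=\|\widehat{\boldsymbol\mu}_s-\boldsymbol\mu\|^2$.

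## 3 Selection over a Decay Class and Its Asymptotic Optimality

To each class we attach a rate $\psi$:

| Class | $\psi$ |
|---|---|
| $\mathcal W_{\rm rank}$ | $n^{1/4}(\log n)^{5/4}$ |
| $\mathcal W_{\rm scal}$ | $n^{1/3}(\log n)^{4/3}$ |
| $\mathcal W_{\rm row}$ | $n^{1/2}$ |
| $\mathcal W_{\rm row}(V)$ | $\min\{(nV)^{1/3}(\log n)^{4/3},\,n^{1/2}\}$ |

Let $\widehat s$ be a measurable choice that minimizes, to within one,

$$\widehat C_s=\|\mathbf y-\widehat{\boldsymbol\mu}_s\|^2+\pi_s,\tag{2}$$

where the penalties may depend on the data and satisfy $|\pi_s|\le\psi$. One may use the Mallows penalty of Zhang and Yu truncated at $\pm\psi$, or no penalty at all.

**Assumption 1** *Given the locations and $\mathbf X$, model (1) holds with $\boldsymbol\epsilon\sim{\rm Normal}(\mathbf 0,\sigma^2\mathbf I_n)$ and $(\rho,\boldsymbol\beta,\sigma)\in\Theta(\mathbf W)$.*

**Assumption 2** *The locations are i.i.d. on $[0,1]^d$, with a fixed density bounded away from zero and infinity.*

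The bound $\kappa$ in Assumption 1 corresponds to Assumptions 2–3 of Zhang and Yu. By Lemma 1 below, it holds automatically for small $|\rho|$. In this section Assumption 2 is needed only for the row-normalized classes.

Throughout, $n$ is sufficiently large, and $c$ and $C$ are positive constants that do not depend on $n$ or $V$. The symbol $K$ denotes a constant for $\mathcal W_{\rm rank}$ and $\mathcal W_{\rm scal}$. For the row-normalized classes it denotes an $O_p(1)$ function of the locations. These quantities may change from line to line.

**Theorem 1** *Let the candidates lie in one of the four classes. For the row-normalized classes, let Assumption 2 hold. Conditionally on the locations and $\mathbf X$:*

*(a) If $\mathbf y\sim{\rm Normal}(\boldsymbol\mu,\boldsymbol\Omega)$ with arbitrary $\boldsymbol\mu$ and $\|\boldsymbol\Omega\|\le C$, then with probability at least $1-3e^{-\psi}$,*

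$$L_{\widehat s}^{1/2}\le\inf_sL_s^{1/2}+K\psi^{1/2}.\tag{3}$$

*(b) Under Assumption 1, if $\mathbf W$ is a candidate, then $E(L_{\widehat s})\le K\psi$.*

By (3), $L_{\widehat s}/\inf_sL_s\to1$ in probability whenever $\inf_sL_s/\psi\to\infty$ in probability. This is the optimality property of Zhang and Yu, now for an infinite-dimensional candidate set. The estimates of $\rho$ need not converge, and the data need not come from a SAR model.

## 4 Minimax Risk and the Price of Row Normalization

We next ask whether any estimator can improve on Theorem 1(b). Under Assumption 1, and conditionally on the locations and $\mathbf X$, define

$$\mathcal R(\mathcal W)=\inf_{\widehat{\boldsymbol\mu}}\ \sup_{\mathbf W\in\mathcal W}\ \sup_{\Theta(\mathbf W)}E\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2.$$

Write $Y_n\lesssim_pZ_n$ if $Y_n/Z_n=O_p(1)$ under the distribution of the locations and $\mathbf X$.

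**Assumption 3** *One column $\mathbf x$ of $\mathbf X$ is independent of the locations and has i.i.d. entries from a fixed bounded distribution with mean zero and positive variance.*

The other columns are unrestricted. Some such condition is necessary: with only an intercept, $\boldsymbol\mu$ is a constant vector for every row-normalized matrix.

**Theorem 2** *Under Assumptions 1–3,*

$$n^{1/4}\lesssim_p\mathcal R(\mathcal W_{\rm rank})\lesssim_pn^{1/4}(\log n)^{5/4},\tag{4}$$

$$(n/\log n)^{1/3}\lesssim_p\mathcal R(\mathcal W_{\rm scal})\lesssim_pn^{1/3}(\log n)^{4/3},\tag{5}$$

$$n^{1/2}\lesssim_p\mathcal R(\mathcal W_{\rm row})\lesssim_pn^{1/2}.\tag{6}$$

*Selection by (2) over the whole class attains each upper bound. Assumption 2 is not needed for (4).*

The gap between (5) and (6) has a simple source. Attach to each unit the interval between its nearest and second nearest distances. After row normalization, the unit divides its weight between these two neighbors according to the *proportional* fall of $f$ over this interval. A bounded monotone function has a limited total fall, but it can be halved any number of times. Units with disjoint intervals therefore carry separate free parameters. Among $n$ random intervals, one can find on the order of $n^{1/2}$ disjoint ones, as Justicz et al. (1990) showed for independent intervals.

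For rank weights, a pattern that declines linearly over $Q$ neighbors has steps of order $Q^{-2}$, each repeated in $n$ rows. Such steps are at the limit of detection when $Q$ has order $n^{1/4}$.

The functions that produce the lower bound in (6) are very steep, so that most units put nearly all their weight on one neighbor. The next result shows how much steepness each rate requires.

**Theorem 3** *Under Assumptions 1–3, for any sequence $V\ge4\log n$,*

$$\min\{(nV/\log n)^{1/3},n^{1/2}\}\lesssim_p\mathcal R\{\mathcal W_{\rm row}(V)\}\lesssim_p\min\{(nV)^{1/3}(\log n)^{4/3},n^{1/2}\}.$$

Up to logarithms, row normalization multiplies the risk by $V^{1/3}$ until the ceiling $n^{1/2}$ is reached. It costs only logarithmic factors if the ratio of the largest to the smallest raw row sum is known to be at most a power of $n$.

**Remark:** Upper bounds on finitely many derivatives of $f$ do not improve (6). The values of $f$ at the observed distances have a smooth nonincreasing interpolant, and multiplying it by a small constant leaves the row-normalized matrix unchanged.

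## 5 An Example

Let the units lie on a circle, with arcs $g_1,\dots,g_n$ between consecutive units.

**Theorem 4** *Let Assumptions 1 and 3 hold.*

*(a) If $g_1=\dots=g_n$, then $\mathcal R(\mathcal W_{\rm row})\le Cn^{1/4}(\log n)^{5/4}$.*

*(b) If $g_1<\dots<g_n<2g_1$, then $cn\le\mathcal R(\mathcal W_{\rm row})\le Cn$ with probability approaching one.*

In case (b), no estimator has average risk tending to zero uniformly over the class. The locations may nevertheless be arbitrarily close to those in case (a). The matrices responsible are ordinary left-right matrices, in which every unit but one has weights $(1/2,1/2)$ or $(2/3,1/3)$. In contrast, the upper bounds in (4) and (5) hold for all locations.

## 6 Conclusion

Under Assumptions 1–3, selecting among all distance decay patterns has a cost with exponent $1/4$, $1/3$ or $1/2$, according to how the matrix is built. The order is exact for the full row-normalized class, while logarithmic gaps remain for the other classes. The results concern statistical risk under normal errors. We have not addressed the computation of the minimizer of (2), which is a nonconvex problem.

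## Appendices

### A.1 Preliminaries

Write $\boldsymbol\gamma=\mathbf X\boldsymbol\beta$. For a given class, let $\mathcal M$ be the set of means generated by its matrices $\mathbf W$ and the parameters in $\Theta(\mathbf W)$. Row sums are at most one, so $\|\boldsymbol\mu\|_\infty\le\bar\gamma/(1-\bar\rho)$ on $\mathcal M$. For two parameter values,

$$\boldsymbol\mu'-\boldsymbol\mu=(\mathbf I_n-\rho'\mathbf W')^{-1}\{(\rho'\mathbf W'-\rho\mathbf W)\boldsymbol\mu+\boldsymbol\gamma'-\boldsymbol\gamma\}.\tag{A.1}$$

**Lemma 1** *There is a constant $C_d$ such that, for all locations, each unit is among the $k$ nearest neighbors of at most $C_dk$ units, and $\|\mathbf W\|\le C_d$ in all the classes.*

*Proof.* The first claim follows by the argument of Stone (1977). Cover $\mathbb R^d$ by finitely many cones with vertex $z_j$ and angular diameter below $60^\circ$. Consider the units in one cone that rank $j$ among their first $k$. The one farthest from $j$ is strictly closer to all the others than to $j$, so there are at most $k$ of them.

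Hence matrices in $\mathcal W_{\rm rank}$ have bounded row and column sums. So do those in $\mathcal W_{\rm scal}$, by symmetry. This bounds their norms.

In $\mathcal W_{\rm row}$, row $i$ is a mixture of uniform distributions on sets $\{j\neq i:d_{ij}\le r\}$. Thus $|(\mathbf W\mathbf v)_i|$ is at most twice the centered maximal function of $\mathbf v$ at $z_i$, taken with respect to counting measure on the locations. For any Radon measure on $\mathbb R^d$, the centered maximal operator is bounded on $L_2$ by a constant depending only on $d$ (Mattila, 1995, Theorem 2.19). ∎

Let $H(\delta,\mathcal A)$ be the logarithm of the least number of sets of diameter at most $\delta$ that cover $\mathcal A$. Appendices A.2 and A.3 prove that, in the Euclidean norm,

$$H(\delta,\mathcal M)\le K\psi^{3/2}/\delta,\qquad0<\delta\le\psi^{1/2}.\tag{A.2}$$

Say that a set *has cost* $\Lambda$ if $H(\delta)\le\Lambda^{3/2}/\delta$ for all $\delta>0$. We use four facts.

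**(F1)** Costs add over Cartesian products in which squared distances add. To see this, cover the factor with cost $\Lambda_t$ at diameter $\delta(\Lambda_t/\sum_u\Lambda_u)^{1/2}$.

**(F2)** The monotone vectors in $[0,1]^m$ have cost $Cm^{1/3}$. Indeed, monotone functions into $[0,1]$ have $L_2$ entropy at most $C/\delta$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).

**(F3)** For nonzero nonnegative vectors,
$$\big\|\mathbf u/\|\mathbf u\|_1-\mathbf u'/\|\mathbf u'\|_1\big\|_1\le2\|\mathbf u-\mathbf u'\|_1/\|\mathbf u\|_1.$$

**(F4)** Let $0<\tau\le1/n$ and $0<\eta\le1$. The monotone functions from a given set of at most $n^2$ reals into $[0,1]$ can be divided into at most $\exp\{C\eta^{-1}\log(1/\tau)\log n\}$ sets, within each of which

$$|\phi-\phi'|\le2\eta(\phi+\tau).$$

To prove (F4), round $\log(1+\phi/\tau)$ down to a multiple of $\eta$. The result is monotone and has at most $2\eta^{-1}\log(1/\tau)$ possible positive levels. It is determined by its direction and by the number of points at or above each level. Functions with the same rounding satisfy $|\phi-\phi'|\le(e^\eta-1)(\phi+\tau)$, which gives the claim.

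If both $\phi,\phi'$ and $\chi,\chi'$ satisfy the inequality in (F4), then

$$|\phi\chi-\phi'\chi'|\le8\eta(\phi+\tau)(\chi+\tau)\le24\eta(\phi\chi+\tau).\tag{A.3}$$

### A.2 Proof of (A.2) for the Distance Classes

Give matrices the norm $\|\mathbf W\|_*=\{\sum_i(\sum_j|w_{ij}|)^2\}^{1/2}$. By (A.1),

$$\|\boldsymbol\mu-\boldsymbol\mu'\|\le C(\|\mathbf W-\mathbf W'\|_*+n^{1/2}|\rho-\rho'|+\|\boldsymbol\gamma-\boldsymbol\gamma'\|).$$

Covering $(\rho,\boldsymbol\gamma)$ adds at most $(p+1)\log(1+Cn^{1/2}/\delta)\le C(\log n+1/\delta)$ to the entropy. It therefore suffices to show that each class of matrices has cost $K\psi$. Any block of $m$ rows has diameter at most $2m^{1/2}$, so the restriction $\eta\le1$ in (F4) is harmless below.

**Step 1: the class $\mathcal W_{\rm scal}$.** Here $f\le1$ at the observed distances. Apply (F4) with $\tau=1/n$. Within each set, rows differ by at most $4\eta$ in $\ell_1$. Hence $H(\delta)\le Cn^{1/2}(\log n)^2/\delta$, which is cost $C\psi$.

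**Step 2: grouping the units.** From now on Assumption 2 holds. Put $v_{ij}=nd_{ij}^{\,d}$ and regard $f$ as a function of $v_{ij}$. Let $a_i$ and $b_i$ be the two smallest of the $v_{ij}$, $j\ne i$. Almost surely $0<a_i<b_i$.

Given $z_i$, the $v_{ij}$ are i.i.d. For every interval $I$ and every $v\geq0$,

$$\Pr(v_{ij}\in I\mid z_i)\le C|I|/n,\qquad\Pr(v_{ij}>v\mid z_i)\le e^{-cv/n}.\tag{A.4}$$

The second bound holds because a ball of radius $r\le\sqrt d$ centered in the cube meets the cube in volume at least $(r/\sqrt d)^d$. It follows that $\Pr(a_i>v)\le e^{-cv}$. Also, if $I$ has left endpoint $v$, then $\Pr(a_i,b_i\in I)\le C|I|^2e^{-cv}$.

The *level* of a dyadic rational $t$ is the least integer $\ell\ge0$ for which $2^\ell t$ is an integer. Among the dyadic rationals of least level in $[a_i,b_i]$, let $t_i$ be the smallest. Put $G_t=\{i:t_i=t\}$ and $m_t=|G_t|$.

Suppose that $i\in G_t$ and $t$ has level $\ell$. If $\ell=0$, then $a_i>t-1$. If $\ell\ge1$, then $t\pm2^{-\ell}$ have lower levels, so $[a_i,b_i]\subset(t-2^{-\ell},t+2^{-\ell})$. In both cases,

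$$E(m_t)\le Cn4^{-\ell}e^{-ct}.$$

Since $m_t$ is an integer, $E(m_t^{1/3})\le\min\{(Em_t)^{1/3},Em_t\}$. Summing over $t$ gives

$$E\sum_{{\rm level}(t)=\ell}m_t^{1/3}\le C\min\{(n2^\ell)^{1/3},n2^{-\ell}\},\qquad E\sum_{{\rm level}(t)>\ell}m_t\le Cn2^{-\ell}.\tag{A.5}$$

The first bound decays geometrically on both sides of $2^\ell=n^{1/2}$. Therefore

$$\Gamma=\sum_tm_t^{1/3}=O_p(n^{1/2}).\tag{A.6}$$

**Step 3: factoring the weights.** We may assume that $f$ is finite and positive. Indeed, adding a small constant to $f$ approximates $\mathbf W$ arbitrarily well and does not increase $\max_iD_i/\min_iD_i$.

Put $u_{ij}=f(v_{ij})/f(a_i)$ for $j\ne i$, and $u_{ii}=0$. Row $i$ of $\mathbf W$ is $\mathbf u_i/\|\mathbf u_i\|_1$. The entry of the nearest neighbor equals one, so $\|\mathbf u_i\|_1\ge1$. Whenever $a_i\le t\le v_{ij}$,

$$u_{ij}=\phi_t(a_i)\chi_t(v_{ij}),\qquad\phi_t(a)=\frac{f(t)}{f(a)},\quad\chi_t(v)=\frac{f(v)}{f(t)}.\tag{A.7}$$

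On $a\le t$ and $v\ge t$, both factors are monotone with values in $[0,1]$, however steep $f$ is.

Apply (F4) with $\tau=1/n$ to $\phi_t$ and $\chi_t$. By (A.3), within each resulting set the entries of row $i$ that are represented by (A.7) satisfy

$$\sum_j|u_{ij}-u'_{ij}|\le24\eta(\|\mathbf u_i\|_1+1)\le48\eta\|\mathbf u_i\|_1.\tag{A.8}$$

**Step 4: the class $\mathcal W_{\rm row}$.** Let $h=n^{-1/5}$ and $\bar a_i=h\lceil a_i/h\rceil$. Leaving aside the nearest neighbor, call entry $(i,j)$ *near* if $v_{ij}<\bar a_i$, and *far* otherwise.

With probability approaching one, $\max_ia_i\le C\log n$. The $a_i$ then lie in the first $Cn^{1/5}\log n$ cells of length $h$. By (A.4), the probability that some unit has seven of its $v_{ij}$ in one of these cells is at most $Cn^{6/5}h^7\log n\to0$. We may thus assume that each row has at most five near entries.

For near entries use (A.7) with $t=t_i$. Those in $G_t$ are determined by two vectors, $(\phi_t(a_i))$ and $(\chi_t(v_{ij}))$, each of length at most $5m_t$. After a fixed reordering, both vectors are monotone. The map from these vectors to the near entries is Lipschitz from the Euclidean norm to $\|\cdot\|_*$, with an absolute constant. By (F1) and (F2), the array of all near entries has cost $C\Gamma$.

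For far entries use (A.7) with $t=\bar a_i$. This involves only $Cn^{1/5}\log n$ functions. For $\delta\le n^{1/2}$, apply (F4) to each with $\tau=1/n$ and $\eta=\delta n^{-1/2}$. The logarithm of the number of resulting sets is at most $Cn^{7/10}(\log n)^3/\delta$.

Intersect these sets with a cover of the near entries at diameter $\delta$. By (F3), (A.8) and $\|\mathbf u_i\|_1\ge1$, the corresponding sets of matrices have diameter at most $C\delta$. Hence

$$H(C\delta,\mathcal W_{\rm row})\le C\{\Gamma^{3/2}+n^{7/10}(\log n)^3\}/\delta.$$

By (A.6), the cost is $O_p(n^{1/2})$.

**Step 5: the class $\mathcal W_{\rm row}(V)$.** Let $\ell_0=\lceil\log_2V\rceil$. In the rows of $G_t$, (A.7) represents every off-diagonal entry except that of the nearest neighbor. By (F3), (F4) and (A.8), these rows have cost $Cm_t^{1/3}(\log n)^{4/3}$. By (A.5), the total over groups of level at most $\ell_0$ is $O_p\{(nV)^{1/3}(\log n)^{4/3}\}$.

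Also by (A.5), the number of remaining rows is $m=O_p(n/V)$. Scale $f$ so that $\max_iD_i=1$, which gives $D_i\ge e^{-V}$. Apply (F4) to $f$ with $\tau=e^{-V}/n$. Within each set,

$$\sum_{j\neq i}|f(v_{ij})-f'(v_{ij})|\le4\eta D_i.$$

By (F3), the remaining rows have cost $C(m^{1/2}V\log n)^{2/3}=O_p\{(nV)^{1/3}(\log n)^{2/3}\}$. Now add the costs by (F1). The bound of Step 4 also applies to this subclass, which gives the minimum in $\psi$. ∎

### A.3 Proof of (A.2) for the Rank Class

We use stratified sampling from a convex hull, an idea found in Ball and Pajor (1990) and Makovoz (1996). Fix $\boldsymbol\mu\in\mathcal M$. Its matrix can be written as $\mathbf W=\int_0^1\mathbf N_{k(u)}\,du$ with $k(u)$ nondecreasing. For $k\le l$, each row of $\mathbf N_k-\mathbf N_l$ has $\ell_1$ norm $2(1-k/l)\le2\log(l/k)$.

Given an integer $J$, divide $[0,1]$ into at most $2J$ intervals, of lengths $\lambda_j\le1/J$, on each of which $\log k(u)$ varies by at most $J^{-1}\log n$. Draw $U_j$ independently and uniformly from these intervals. Then $\widetilde{\mathbf W}=\sum_j\lambda_j\mathbf N_{k(U_j)}$ has expectation $\mathbf W$, and

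$$E\|(\widetilde{\mathbf W}-\mathbf W)\boldsymbol\mu\|^2\le Cn(J^{-1}\log n)^2\sum_j\lambda_j^2\le CnJ^{-3}(\log n)^2.$$

Fix a draw that satisfies this bound. Round each $\lambda_j$ down to a multiple of $J^{-3}$ and call the result $\mathbf W'$. This changes each row by at most $2J^{-2}$ in $\ell_1$. Round $\rho$ and $\boldsymbol\gamma$ to fixed grids with accuracies $J^{-2}$ and $n^{1/2}J^{-2}$. The number of possible triples $(\mathbf W',\rho',\boldsymbol\gamma')$ is at most $\exp\{CJ\log(nJ)\}$.

The absolute row sums of $\mathbf W'-\mathbf W$ are at most $CJ^{-1}\log n$, and its absolute column sums are bounded by Lemma 1. For $J\ge C\log n$ it follows that $\|\rho'\mathbf W'-\rho\mathbf W\|\le1/(2\kappa)$, and hence $\|(\mathbf I_n-\rho'\mathbf W')^{-1}\|\le2\kappa$. Now (A.1) gives

$$H(Cn^{1/2}J^{-3/2}\log n,\ \mathcal M)\le CJ\log(nJ).$$

For $\delta=x\psi^{1/2}$ with $0<x\le1$, take $J=\lceil C(n\log n)^{1/4}x^{-2/3}\rceil$. Then

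$$H(\delta,\mathcal M)\le C\psi x^{-2/3}\log(e/x)\le C\psi/x,$$

which is (A.2). ∎

### A.4 Proof of Theorem 1

(a) Let $\widetilde{\boldsymbol\epsilon}=\mathbf y-\boldsymbol\mu$, and take $K\ge1$ in (A.2). Partition $\mathcal M$ into at most $e^{K\psi}$ sets $\mathcal M_k$ of diameter at most $\psi^{1/2}$, and choose $\mathbf m_k\in\mathcal M_k$. Dudley's entropy bound (Boucheron et al., 2013, Chapter 13) gives

$$E\sup_{\mathbf m\in\mathcal M_k}|\widetilde{\boldsymbol\epsilon}^{\rm T}(\mathbf m-\mathbf m_k)|\le C\int_0^{\psi^{1/2}}(K\psi^{3/2}/\delta)^{1/2}d\delta\le CK^{1/2}\psi.$$

By Gaussian concentration, with a larger $C$, the supremum exceeds $CK^{1/2}\psi$ with probability at most $e^{-2K\psi}$. Likewise,

$$|\widetilde{\boldsymbol\epsilon}^{\rm T}(\mathbf m_k-\boldsymbol\mu)|\le C(K\psi)^{1/2}\|\mathbf m_k-\boldsymbol\mu\|$$

except with probability $2e^{-2K\psi}$. A union bound shows that, with probability at least $1-3e^{-\psi}$,

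$$|\widetilde{\boldsymbol\epsilon}^{\rm T}(\mathbf m-\boldsymbol\mu)|\le\zeta(\|\mathbf m-\boldsymbol\mu\|+\psi^{1/2})\quad\text{for all }\mathbf m\in\mathcal M,$$

where $\zeta=C(K\psi)^{1/2}$. Every $\widehat{\boldsymbol\mu}_s$ belongs to $\mathcal M$, and

$$\widehat C_s=\|\widetilde{\boldsymbol\epsilon}\|^2+L_s-2\widetilde{\boldsymbol\epsilon}^{\rm T}(\widehat{\boldsymbol\mu}_s-\boldsymbol\mu)+\pi_s.$$

Thus $\widehat C_{\widehat s}\le\widehat C_s+1$ implies, for every $s$,

$$(L_{\widehat s}^{1/2}-\zeta)^2\le(L_s^{1/2}+\zeta)^2+4\zeta\psi^{1/2}+2\psi+1.$$

Taking square roots proves (3).

(b) We first bound the loss under the true matrix. Except with probability $C/n$, we have $\|\mathbf y\|_\infty\le n^{1/2}$. On this event the log likelihood is $Cn^2$-Lipschitz in $(\rho,\boldsymbol\gamma,\sigma)$ on the convex set defined by the bounds $\bar\rho$, $\bar\gamma$, $\sigma_0$ and $\sigma_1$. Here we use $|{\rm trace}\{\mathbf W(\mathbf I_n-\rho\mathbf W)^{-1}\}|\le n/(1-\bar\rho)$.

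In these coordinates, take an $n^{-2}$-net inside $\Theta(\mathbf W)$ with at most $n^C$ points. The net point nearest to the maximum likelihood estimate has log likelihood at least that of the truth minus $C$. By (A.1), its mean is within $C$ of the fitted mean.

Consider a fixed net point with mean $\boldsymbol\mu'$ and density $q'$, and let $q$ be the true density. Both covariance matrices have norm at most $\kappa^2\sigma_1^2$. Markov's inequality and the formula for the Gaussian Hellinger affinity give

$$\Pr\{q'(\mathbf y)\ge e^{-C}q(\mathbf y)\}\le e^{C/2}\int\sqrt{qq'}\le e^{C/2}\exp\Big(-\frac{\|\boldsymbol\mu'-\boldsymbol\mu\|^2}{8\kappa^2\sigma_1^2}\Big).$$

A union bound shows that $\inf_sL_s\le C\log n$ except with probability $C/n$. Since $L_{\widehat s}\le Cn$ always holds, part (a) yields $E(L_{\widehat s})\le K\psi$. ∎

### A.5 A Lower Bound Lemma

Write $|\omega-\omega'|$ for the Hamming distance.

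**Lemma 2** *Let Assumptions 1 and 3 hold and fix the locations. Suppose that one of the classes, $\mathcal W$, contains matrices $\mathbf W_\omega$, $\omega\in\{0,1\}^Q$, such that for some $A\ge1$,*

$$A^{-1}|\omega-\omega'|\le\|\mathbf W_\omega-\mathbf W_{\omega'}\|_F^2\le AQ.\tag{A.9}$$

*There are $c_A>0$ and $Q_A$, not depending on $n$ or the locations, such that if $Q\ge Q_A$, then $\mathcal R(\mathcal W)\ge c_AQ$ with probability at least $1-e^{-c_AQ}$ over $\mathbf x$.*

*Proof.* Take $\sigma=\sigma_0$, and let $\boldsymbol\gamma$ be a fixed positive multiple of $\mathbf x$ small enough that $\|\boldsymbol\gamma\|_\infty\le\bar\gamma$. Let $0<\rho\le\bar\rho$ satisfy $\rho C_d\le\min(1/2,1-1/\kappa)$. By Lemma 1, $\mathbf M_\omega=(\mathbf I_n-\rho\mathbf W_\omega)^{-1}$ has norm at most $\min(2,\kappa)$, and its inverse has norm at most $2$. These parameters are therefore admissible.

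By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{Q/8}$ words at mutual distance at least $Q/8$. For any two of them, the matrix

$$\boldsymbol\Delta=\mathbf M_\omega-\mathbf M_{\omega'}=\rho\mathbf M_\omega(\mathbf W_\omega-\mathbf W_{\omega'})\mathbf M_{\omega'}$$

satisfies

$$\|\boldsymbol\Delta\|\le C\rho,\qquad\rho^2Q/(128A)\le\|\boldsymbol\Delta\|_F^2\le16A\rho^2Q.$$

Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to $\boldsymbol\Delta^{\rm T}\boldsymbol\Delta$. It gives

$$c\|\boldsymbol\Delta\|_F^2\le\|\boldsymbol\Delta\boldsymbol\gamma\|^2\le C\|\boldsymbol\Delta\|_F^2$$

except with probability $2\exp(-c\|\boldsymbol\Delta\|_F^2/\|\boldsymbol\Delta\|^2)\le2e^{-c_1Q}$. Here $c_1$ depends on $A$ but not on $\rho$. Keep $\lfloor e^{\alpha Q}\rfloor$ of the words, where $\alpha=\min(c_1/4,1/12)$. The last display then holds for all retained pairs except with probability $e^{-c_1Q/2}$.

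On this event, the Kullback–Leibler divergence between two of the distributions of $\mathbf y$ is

$$\frac{\|\mathbf M_{\omega'}^{-1}\boldsymbol\Delta\boldsymbol\gamma\|^2}{2\sigma_0^2}+\frac12\sum_k(\xi_k^2-1-\log\xi_k^2),$$

where the $\xi_k\in[1/4,4]$ are the singular values of $\mathbf F=\mathbf I_n+\mathbf M_{\omega'}^{-1}\boldsymbol\Delta$. The sum is at most $C\|\mathbf F\mathbf F^{\rm T}-\mathbf I_n\|_F^2\le C\|\boldsymbol\Delta\|_F^2$. The divergence is thus at most $CA\rho^2Q$.

Fix $\rho$ so small that this is at most $\alpha Q/8$. For large $Q$, Fano's inequality shows that every rule for identifying $\omega$ has maximal error probability at least $1/2$. Therefore

$$\mathcal R(\mathcal W)\ge\tfrac18\min_{\omega\ne\omega'}\|\boldsymbol\Delta\boldsymbol\gamma\|^2\ge c_AQ.\qquad∎$$

### A.6 Proofs of Theorems 2 and 3

The upper bounds follow from Theorem 1(b). For the lower bounds we verify (A.9), either with a constant $A$ or with an $O_p(1)$ function of the locations. The symbol $\asymp$ means equality up to constant factors.

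**Rank weights.** Let $Q=\lfloor n^{1/4}\rfloor$ and $\theta=1/\{Q(2Q+1)\}$. Start from $f(k)=\theta(2Q+1-k)_+$, which sums to one. If $\omega_j=1$, replace $f(2j-1)$ and $f(2j)$ by their average. The result is nonincreasing, and

$$\|\mathbf W_\omega-\mathbf W_{\omega'}\|_F^2=\tfrac12n\theta^2|\omega-\omega'|\asymp|\omega-\omega'|.$$

This proves (4) for arbitrary locations.

**Scalar normalization.** Take a large constant $C_1$. By (A.4) and Chernoff's bound, with probability approaching one, every unit has between $c\log n$ and $C_2\log n$ indices $j$ with $v_{ij}\le C_1\log n$. The number of such unordered pairs then has order $n\log n$, and their distances are almost surely distinct.

Sort these pairs by distance and cut them into $Q=\lfloor(n/\log n)^{1/3}\rfloor$ consecutive blocks whose sizes differ by at most one. Let $f_\omega=(Q-j+\omega_j)/(QC_2\log n)$ on block $j$, and let it vanish beyond the last block. Then $\mathbf W_\omega\in\mathcal W_{\rm scal}$, and

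$$\|\mathbf W_\omega-\mathbf W_{\omega'}\|_F^2\asymp\frac{n}{Q^3\log n}|\omega-\omega'|\asymp|\omega-\omega'|.$$

This proves (5).

**Row normalization.** Put

$$B=\lfloor\min\{V/(4\log n),n^{1/2}\}\rfloor,\qquad J=\lfloor(n/B^2)^{1/3}\rfloor.$$

Both are at least one, and $J^3\asymp n/B^2$. Let $I_k=[(k-1)/B,k/B)$ for $k=1,\dots,B$. Cut the right half of $I_k$ into equal consecutive intervals $I_{k1},\dots,I_{kJ}$. Define

$$f_\omega(v)=\begin{cases}2n^{-3k},&v\text{ in the left half of }I_k,\\ \{2-(j-\omega_{kj})/J\}\,n^{-3k},&v\in I_{kj},\\ n^{-3(B+1)},&v\ge1.\end{cases}$$

This function is nonincreasing, and the ratio of its extreme values is $2n^{3B}\le e^V$. Hence $\mathbf W_\omega\in\mathcal W_{\rm row}(V)$.

*The upper inequality in (A.9).* Call unit $i$ *crowded* if two of its $v_{il}$ lie in the same $I_k$. By (A.4), the number $T$ of crowded units satisfies $E(T)\le Cn/B\le CBJ^3$.

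Since $|f_\omega-f_{\omega'}|\le f_\omega/J$, (F3) shows that each row changes by at most $2/J$ in $\ell_1$. An uncrowded unit with $a_i<1$ puts total weight at most $2n^{-2}$ on units other than its nearest neighbor, for every $\omega$. The row of a unit with $a_i\ge1$ does not depend on $\omega$. Hence

$$\|\mathbf W_\omega-\mathbf W_{\omega'}\|_F^2\le4T/J^2+1=O_p(BJ).\tag{A.10}$$

*The lower inequality in (A.9).* Call $i$ a *witness* for $(k,j)$ if $a_i$ is in the left half of $I_k$, $b_i\in I_{kj}$, and all its other $v_{il}$ are at least one. Let $n_{kj}$ be the number of such units.

A witness gives its second neighbor the weight $x/(2+x+\tau)$. Here $x=2-(j-\omega_{kj})/J\in[1,2]$, and $\tau\in[0,1]$ does not depend on $\omega$. Changing $\omega_{kj}$ changes this weight by at least $2/(25J)$. Therefore

$$\|\mathbf W_\omega-\mathbf W_{\omega'}\|_F^2\ge c\sum_{(k,j):\,\omega_{kj}\ne\omega'_{kj}}n_{kj}/J^2.\tag{A.11}$$

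*Counting witnesses.* We show that a fixed fraction of the $n_{kj}$ are at least $cJ^2$. If $z_i$ is farther than $n^{-1/d}$ from the boundary of the cube, then $\Pr(v_{il}\in I\mid z_i)\asymp|I|/n$ for intervals $I\subset[0,1]$. Together with (A.4), this gives

$$E(n_{kj})\asymp n/(B^2J)\asymp J^2.$$

A witness and its two nearest neighbors form a triple. By independence and (A.4), the expected number of pairs of witnesses for $(k,j)$ with disjoint triples is at most $\{Cn/(B^2J)\}^2$. By Lemma 1, each triple meets at most $C$ others. Thus $E(n_{kj}^2)\le CJ^4$. The Paley–Zygmund inequality now gives

$$E(Z)\ge cBJ,\qquad Z=\sum_{k,j}\min(n_{kj}/J^2,1).$$

Let $Z^{(l)}$ be the same statistic after deleting unit $l$, keeping the remaining $v_{ij}$ and all intervals unchanged. Whether a unit is a witness depends only on its three nearest neighbors. Lemma 1 therefore gives $|Z-Z^{(l)}|\le C/J^2$.

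A unit that is a witness before or after the deletion is crowded in the full sample. So $Z\ne Z^{(l)}$ only if $l$ is crowded or is among the three nearest neighbors of a crowded unit. There are at most $4T$ such $l$. Since $Z^{(l)}$ does not depend on $z_l$, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) yields

$${\rm Var}(Z)\le\sum_lE(Z-Z^{(l)})^2\le CE(T)/J^4\le CB/J.$$

As $BJ^3\ge cn^{1/2}$, Chebyshev's inequality shows that $Z\ge c_2BJ$ with probability approaching one, for some constant $c_2>0$. On this event, the number $Q$ of pairs $(k,j)$ with $n_{kj}\ge c_2J^2/2$ is at least $c_2BJ/2$.

Let $\omega$ vary in these $Q$ coordinates only. Then (A.10) and (A.11) give (A.9) with $A=O_p(1)$. Since $BJ\asymp(nB)^{1/3}$, Lemma 2 proves Theorem 3. Taking $V=4n^{1/2}\log n$ proves (6). ∎

### A.7 Proof of Theorem 4

(a) All units have the same ordered list of distances, so $\mathcal W_{\rm row}\subset\mathcal W_{\rm rank}$. Apply Theorem 1(b).

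(b) The zero estimator gives the upper bound. For the lower bound, regard $f$ as a function of the shorter arc between two units, which orders pairs as Euclidean distance does. Nonadjacent units are more than $g_n$ apart.

Put $f_\omega(g_1)=1$ and $f_\omega(g_i)=2^{-\omega_i}f_\omega(g_{i-1})$ for $i=2,\dots,n$, and let $f_\omega$ vanish beyond $g_n$. The unit between arcs $g_{i-1}$ and $g_i$ has weights $(1/2,1/2)$ if $\omega_i=0$, and $(2/3,1/3)$ if $\omega_i=1$. Allowing for the one remaining unit,

$$|\omega-\omega'|/18\le\|\mathbf W_\omega-\mathbf W_{\omega'}\|_F^2\le|\omega-\omega'|/18+2.$$

Lemma 2 applies with $Q=n-1$. ∎
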